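# Keeping Leaderless Affine Formations from Flattening: Periodic Maneuvers in the Plane, Aperiodic Maneuvers in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In leaderless affine formation control, a constant scale error in a sensor acts as an unintended motion command, and it can flatten the formation exponentially fast. We ask whether one open-loop command can prevent this forever, for all sufficiently small unknown errors at once. For single integrators with nonzero edge weights and a sufficiently large shape gain, the answer depends on the dimension.

In dimension three or more, every eventually periodic command fails for almost every error. However, certain aperiodic sequences of 45° turns succeed. For every systematic error of small size $\varepsilon$, they keep the relative positions within $O(\varepsilon)$ of the nominal ones for all time, up to a common factor $e^{\gamma t}$. This factor is unavoidable, but once a single scalar is trimmed to remove it, the absolute positions also stay within $O(\varepsilon)$.

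In the plane the roles are reversed. A constant spin prevents flattening. A command that switches at regular intervals among finitely many motions, distinct modulo translation and uniform scaling, can prevent it only if it is eventually periodic.

**Index Terms.** Affine formation control, multi-agent systems, inconsistent measurements, open-loop robustness.

## I. Introduction

A robot swarm on a long mission must keep its geometry with sensors that are never exactly calibrated. This is difficult in affine formation control [3], where the feedback leaves every affine deformation free. Leaders can fix these degrees of freedom [4]. García de Marina, Jiménez Castellanos and Yao [2] showed how to drive them without leaders, in any dimension, by adding *motion parameters* to the Laplacian weights.

Bautista, Morella, Wang and García de Marina [1] classified the resulting planar motions and organized the design around a switchable command. They also observed that a motion parameter is equivalent to a scale error in a relative measurement. Hence real scale errors also move the formation, and no feedback opposes them. We ask the following question.

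> *Is there a command, chosen in advance, under which no small sensor error can ever flatten the formation?*

Drift caused by inconsistent measurements is well documented [5]. The closest remedy uses local estimators, recently unified in [6] for distance, bearing, displacement and angle controllers, and [1] suggests adaptive laws as future work. We keep the controller unchanged and choose only its command. Under Assumption 1 below and for a large enough gain, we prove three results.

1. In dimension $m\ge3$, every eventually periodic command, including rest, lets almost every error flatten the formation exponentially fast (Theorem 1).
2. For $m\ge3$, there are sequences of turns, depending only on $m$, under which small systematic errors in shape and attitude never accumulate (Theorem 2). Trimming one scalar extends this to size and position (Corollary 1).
3. For $m=2$, spinning prevents flattening (Proposition 2). Regular switching among finitely many commands, distinct modulo translation and uniform scaling, can do so only if it is eventually periodic (Theorem 3).

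The proofs borrow from two other fields. Averaging errors over a finite group and concatenating sequences recursively are standard in quantum control [7]–[10]. The closest construction is that of Bouland and Giurgică-Tiron [11], whose words in faulty gates equal the identity to second order. Those works bound the error at the end of a finite sequence. We need a bound at every instant of an infinite sequence of faulty operations that do not preserve norms. We obtain it by making a rigid, dense group of rotations an attracting fixed point of a substitution, up to scaling and conjugation. The use of cocycles and averaging to correct a representation goes back to Weil [12] and Kazhdan [13].

Nassiri, Rajabzadeh and Reshadat proved that matrix products with bounded distortion can exist robustly (see the account in [14]). There the sequence may depend on the perturbation, whereas ours may not. Theorem 3 is an analogue of theorems of Kotani [15] and Remling [16] on Jacobi matrices with finitely many values. We adapt their strategy and an idea of Breimesser and Pearson [17].

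Section II recalls the controller, and Section III models the errors. Sections IV and V treat $m\ge3$ and $m=2$, respectively. Section VI concludes, and the Appendix constructs the substitution.

## II. Preliminaries

### A. Notation and graph theory

There are $n\ge m+2$ agents in $\mathbb R^m$. Their positions $p_i$ are the rows of $p\in\mathbb R^{n\times m}$, and $\Pi:=I-\frac1n\mathbf 1\mathbf 1^\top$ removes the centroid. We write $\iota$ for the imaginary unit, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the Frobenius norm of a matrix or a tuple of matrices. The constant $C$ may change from line to line.

The edge set $\mathcal E$ contains both orientations of each edge, and $\mathcal N_i$ is the set of neighbors of $i$. Real weights $w_{ij}$ define the Laplacian by $(Lp)_i=\sum_{j\in\mathcal N_i}w_{ij}(p_i-p_j)$.

### B. Leaderless affine maneuvering

Fix a reference shape $p^*=\Pi p^*$ of rank $m$. A *command* is a piecewise continuous function $\Delta(t)=(v(t),G(t))$ with values in a compact set $\mathcal D\subset\mathbb R^{1\times m}\times\mathbb R^{m\times m}$. Here $v$ is the translational part and $G$ is the linear part. We absorb the gains $K$ and $\kappa$ of [1] into $L$ and $\Delta$.

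**Assumption 1.** The graph is connected, and $w_{ij}\neq0$ for all $(i,j)\in\mathcal E$. The kernel of $L$ is spanned by $\mathbf 1$ and the columns of $p^*$, and the other $n-m-1$ eigenvalues have positive real part. The motion parameters $\mu_{ij}(\Delta)$ are linear in $\Delta$ and satisfy
$$\sum_{j\in\mathcal N_i}\mu_{ij}(\Delta)(p_i^*-p_j^*)=v+p_i^*G .$$

The controller of [1], [2] uses the weights $hw_{ij}-\mu_{ij}(\Delta)$, where $h>0$ is the shape gain. We write its nominal closed loop as $\dot p=W(\Delta)p$.

By Lyapunov's theorem, the image of $L$ has a basis $Q$ such that $LQ=QL_2$ and $L_2+L_2^\top\succeq2\beta I$ for some $\beta>0$. In the coordinates $p=\mathbf 1o+p^*c+Qq$,
$$W(\Delta)=\begin{bmatrix}0&v&*\\0&G&*\\0&0&-hL_2+N(\Delta)\end{bmatrix},\tag{1}$$
where $N$ and the starred blocks are linear in $\Delta$ and independent of $h$. The *relative state* $x=\left[\begin{smallmatrix}c\\q\end{smallmatrix}\right]$ determines $\Pi p$ through a fixed injective matrix.

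Throughout the paper, $h$ is large enough that
$$|\mu_{ij}(\Delta)|<h|w_{ij}|,\qquad \|G\|_2+\|N(\Delta)\|_2<h\beta\tag{2}$$
for all $\Delta\in\mathcal D$ and $(i,j)\in\mathcal E$.

## III. Affine formation control with imperfect measurements

### A. Flattening and robust commands

Suppose that agent $i$ measures $s_{ij}(p_i-p_j)$, where $s\in\mathbb R^{\mathcal E}$ is constant and unknown. The closed loop becomes
$$\dot p_i=-\sum_{j\in\mathcal N_i}s_{ij}\big(hw_{ij}-\mu_{ij}(\Delta(t))\big)(p_i-p_j).\tag{3}$$
Perfect sensors correspond to $s=\mathbf 1$. For every $s$, the relative state obeys a closed linear equation.

**Definition 1.** The *flatness* $\chi(p)\in[1,\infty]$ is the ratio of the largest to the smallest of the $m$ singular values of $\Pi p$. A command is *robust* if, for every $s$ in some neighborhood of $\mathbf 1$, the solution of (3) with $p(0)=p^*$ satisfies $\sup_{t\ge0}\chi(p(t))<\infty$.

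**Example 1.** The square in [1] has $L=\frac14uu^\top$ with $u=(1,-1,1,-1)^\top$. Let $\Delta=0$ and $s_{12}=1+\varepsilon$, with all other sensors exact. The nonzero closed-loop eigenvalues are those of $-\frac h4\left[\begin{smallmatrix}4&\varepsilon\\2&\varepsilon\end{smallmatrix}\right]$. The two slow relative modes therefore have rates $0$ and $-h\varepsilon/8+O(\varepsilon^2)$. With $h=5\ \mathrm{s}^{-1}$ and a 1% error, the flatness grows tenfold about every six minutes.

### B. Errors that imitate a command

Given $E\in\mathbb R^{m\times m}$, consider the line of errors
$$s_{ij}(\theta)=1-\theta\,\frac{\mu_{ij}(0,E)}{hw_{ij}}.\tag{4}$$
The next lemma extends the software–hardware equivalence of [1] to a formation that is already maneuvering.

**Lemma 1.** *Fix $\mathcal D$, $E$ and $R>0$. There is a constant $C$ such that the following holds for all large $h$, all commands in $\mathcal D$, and all complex $|\theta|<2R$. The solution of (3)–(4) from $p^*$ satisfies $q=Zc$ with $\|Z\|\le1$, and*
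$$\dot c=\big(G(t)+\theta E+H(t,\theta)\big)c,\qquad \|H(t,\theta)\|\le C|\theta|/h .$$
*The matrix $H$ is holomorphic in $\theta$ and real for real $\theta$. If the command has the same history on $[t-T,t]$ and $[t'-T,t']$, then $\|H(t,\theta)-H(t',\theta)\|\le Ce^{-h\beta T/2}$.*

*Proof.* The weights in (3) equal $hw_{ij}-\mu_{ij}(v,G+\theta E)+O(|\theta|/h)$. By (1), the relative dynamics have the blocks
$$W_{11}=G+\theta E+O(|\theta|/h),\quad W_{12}=O(1),\quad W_{21}=O(|\theta|/h),\quad W_{22}=-hL_2+O(1).$$
We have $q=Zc$, where
$$\dot Z=W_{21}+W_{22}Z-ZW_{11}-ZW_{12}Z,\qquad Z(0)=0 .$$
For large $h$, the term $-hL_2Z$ makes the unit ball invariant and contracts distances in it at rate at least $h\beta/2$. In particular, $\|Z\|=O(|\theta|/h^2)$. All the claims now follow from $\dot c=(W_{11}+W_{12}Z)c$. ∎

**Remark 1 (The size cannot be protected).** For $E=I$ and real $\theta$, Lemma 1 shows that $\log\det c(t)$ differs from its nominal value by $\theta t\,(m+O(1/h))$. Thus, for large $h$ and any command in $\mathcal D$, arbitrarily small errors change the volume exponentially. This is why Definition 1 ignores the size.

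## IV. Maneuvering in three or more dimensions

### A. Periodic commands fail

**Theorem 1.** *Let $m\ge3$, and let the command be eventually periodic. For Lebesgue-almost every $s$, every solution of (3) satisfies $\liminf_{t\to\infty}t^{-1}\log\chi(p(t))>0$.*

*Proof.* Let the command have period $T$ after time $t_0$. Let $\Phi_s$ be the transition matrix of the relative state over $[t_0,t_0+T]$, with eigenvalues $\lambda_1,\dots,\lambda_{n-1}$. The discriminant of $\prod_{i\le j}(z-\lambda_i\lambda_j)$ is a polynomial in the entries of $\Phi_s$, so it is analytic in $s$. We show that it is not identically zero.

By (2), the integral $\bar w_{ij}$ of $hw_{ij}-\mu_{ij}(\Delta(t))$ over a period is nonzero. Take a spanning tree rooted at agent $n$. Put $s^0_{ij}=2^i/\bar w_{ij}$ if $j$ is the parent of $i$, and $s^0_{ij}=0$ otherwise. For $s=s^0$, the integral of the closed-loop matrix is triangular after reordering, with diagonal entries $0$ and $-2^i$ for $1\le i<n$. Hence $\Phi_{\theta s^0}$ has the eigenvalues $1-2^i\theta+O(\theta^2)$. The sums $2^i+2^j$ with $i\le j$ are distinct, so the discriminant is nonzero for small $\theta\ne0$.

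For almost every $s$, the products $\lambda_i\lambda_j$ with $i\le j$ are therefore distinct. The eigenvalues are then simple. Since $|\lambda|^2=\lambda\bar\lambda$ is one of these products, two eigenvalues of equal modulus must be conjugate. Thus the spectral subspace of each modulus has dimension at most two.

If $x(t_0)$ has rank less than $m$, then $\chi=\infty$ throughout. Otherwise, take the largest modulus on whose spectral subspace the column space of $x(t_0)$ has a nonzero projection. Since $m\ge3$, this projection also annihilates a nonzero vector of that column space. Two combinations of the columns thus have different exponential growth rates, which proves the claim. ∎

### B. A self-correcting substitution

Let $\mathcal A$ be the set of ordered pairs of distinct coordinate axes. For a *letter* $a=(k,l)$, let $g_a\in SO(m)$ turn axis $k$ by 45° toward axis $l$. For $m=3$, these are the six roll, pitch and yaw turns.

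For a word $\mathsf w=a_1\cdots a_k$ and a tuple of matrices $X=(X_a)_{a\in\mathcal A}$, write $X_{\mathsf w}:=X_{a_k}\cdots X_{a_1}$. Two words are *anagrams* if each letter occurs equally often in both.

First-order errors in shape, attitude and position belong to
$$\mathfrak g:=\{(Y,y)\in\mathbb R^{m\times m}\times\mathbb R^{1\times m}:\operatorname{tr}Y=0\}.$$
A rotation $g$ acts on $\mathfrak g$ by the orthogonal map $\alpha_g(Y,y):=(g^{-1}Yg,\,yg)$, and we abbreviate $\alpha_{\mathsf w}:=\alpha_{g_{\mathsf w}}$. If each letter $a$ carries an error $e_a\in\mathfrak g$, then $\mathsf w$ accumulates the error
$$D_{\mathsf w}e:=\sum_{j=1}^k\alpha_{a_1\cdots a_{j-1}}e_{a_j}.$$
For concatenated words,
$$\alpha_{\mathsf{uw}}=\alpha_{\mathsf u}\alpha_{\mathsf w},\qquad D_{\mathsf{uw}}=D_{\mathsf u}+\alpha_{\mathsf u}D_{\mathsf w}.\tag{5}$$

Errors of the form $e_a=(\alpha_a-I)\xi$ correspond to a change of coordinates. They do not accumulate, since $D_{\mathsf w}e=(\alpha_{\mathsf w}-I)\xi$. The next result brings every error close to this form.

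**Proposition 1.** *For $m\ge3$, there are words $\sigma(a)$, $a\in\mathcal A$, with the following properties.*

- *S1) $g_{\sigma(a)}=g_a$.*
- *S2) The words are anagrams of one another, of length $\ell\ge2$. They have a common first letter and a common last letter.*
- *S3) There is a linear map $\xi:\mathfrak g^{\mathcal A}\to\mathfrak g$ such that, for all $e$,*
$$\big\|\big(D_{\sigma(a)}e-(\alpha_a-I)\xi(e)\big)_{a\in\mathcal A}\big\|\le\tfrac14\|e\| .$$

*Proof.* See the Appendix. ∎

Property S3 extends to complex $e$. It also holds for each of the two components of $\mathfrak g$ separately. We fix such a $\sigma$, which depends only on $m$, and apply it to words letter by letter. We call $\sigma^k(a)$ a *block of level $k$*. It has length $\ell^k$ and net rotation $g_a$.

**Definition 2.** A *library* assigns to each letter $a$ a command $\Delta_a:[0,\tau)\to\mathcal D$ whose nominal solution takes $p^*$ to $p^*g_a$. A *schedule* plays these commands in the order
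$$\sigma^{k_1}(a_1)\,\sigma^{k_2}(a_2)\,\sigma^{k_3}(a_3)\cdots,\qquad\text{where }\sum_j2^{-k_j}\le1$$
and the letters $a_j$ are arbitrary. A *systematic error of size $\varepsilon$* adds the same real matrix function $E_a(t)$ to $W(\Delta_a(t))$ whenever $a$ is played, with $E_a(t)\mathbf 1=0$ and $\int_0^\tau\|E_a\|\,dt\le\varepsilon$.

The simplest library is $\Delta_a=(0,\tau^{-1}\log g_a)$. Each turn may also be preceded by a pause, or by any affine excursion that returns to its starting configuration. The sensor errors in (3) are systematic, of size $O(\|s-\mathbf 1\|)$, and so are constant actuator gain errors.

**Theorem 2.** *Let $m\ge3$, and fix a library and a gain satisfying (2). There are $\varepsilon_0,C>0$ such that, for each systematic error of size $\varepsilon\le\varepsilon_0$, there is a real $\gamma$ with $|\gamma|\le C\varepsilon$ and the following property. For every schedule and every common initial configuration, the true and nominal solutions satisfy*
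$$\big\|e^{-\gamma t}\,\Pi p(t)-\Pi p^{\rm nom}(t)\big\|\le C\varepsilon\|\Pi p(0)\|\qquad\text{for all }t\ge0.\tag{6}$$
*If $\gamma=0$, then also*
$$\|p(t)-p^{\rm nom}(t)\|\le C\varepsilon\|\Pi p(0)\|\qquad\text{for all }t\ge0.\tag{7}$$
*In particular, every schedule is a robust command.*

### C. Stability analysis

In the coordinates of (1), the transition matrix of the letter $a$ has the form $\left[\begin{smallmatrix}1&r_a\\0&X_a\end{smallmatrix}\right]$. Let $(r^0,X^0)$ be the nominal tuple. We allow complex perturbations of it and study the polynomial map
$$F(X):=(X_{\sigma(a)})_{a\in\mathcal A},\qquad F^k(X)_a=X_{\sigma^k(a)}.$$
By S1, the tuple $X^*_a:=\operatorname{diag}(g_a,0)$ is a fixed point of $F$.

**Lemma 2.** *On a complex neighborhood of $X^0$, there are a holomorphic function $\gamma(X)$ and matrices $U(X)$, with $\|U^{\pm1}\|\le C$, such that*
$$\big\|e^{-\gamma\tau\ell^k}U^{-1}F^k(X)U-X^*\big\|\le C2^{-k}\qquad\text{for all }k\ge0.\tag{8}$$
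*Moreover, $\gamma$ is real for real $X$, and $\gamma(X^0)=0$.*

*Proof.* We first work near $X^*$. Write $\delta=X-X^*$ as
$$\delta_a=\begin{bmatrix}g_a(\rho_aI+Y_a)&g_aB_a\\ B'_ag_a&*\end{bmatrix},\qquad\operatorname{tr}Y_a=0 .$$
The product rule gives
$$\big(F'(X^*)\delta\big)_a=\begin{bmatrix}g_a(\rho I+D_{\sigma(a)}Y)&g_aB\\ B'g_a&0\end{bmatrix}.$$
Here $\rho$ is the sum of the $\rho_{a'}$ over the letters $a'$ of $\sigma(a)$, while $B$ comes from its first letter and $B'$ from its last. By S2, these three quantities do not depend on $a$.

Let $\Xi=\left[\begin{smallmatrix}\xi(Y)&-B\\B'&0\end{smallmatrix}\right]$. Then
$$\Xi X_a^*-X_a^*\Xi=\begin{bmatrix}g_a(\alpha_a-I)\xi(Y)&g_aB\\B'g_a&0\end{bmatrix}.$$
Both $\rho$ and $\Xi$ are linear in $\delta$, with real coefficients. By S3, the holomorphic map
$$\tilde F(X):=e^{-\rho}e^{-\Xi}F(X)e^{\Xi}$$
fixes $X^*$ and has a derivative of norm at most $1/4$ there. On some open ball $\mathcal U$ around $X^*$, it therefore reduces the distance to $X^*$ by at least half.

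For $X\in\mathcal U$, let $\rho_k$ and $\Xi_k$ be the values of $\rho$ and $\Xi$ at $\tilde F^k(X)$. Both are $O(2^{-k})$. Since $F$ commutes with conjugation and is homogeneous of degree $\ell$,
$$F^k(X)=e^{T_k}U_k\tilde F^k(X)U_k^{-1},\qquad T_k=\sum_{j<k}\ell^{k-1-j}\rho_j,\qquad U_k=e^{\Xi_0}\cdots e^{\Xi_{k-1}}.$$
Put $U=\lim U_k$ and $\gamma\tau=\sum_{j\ge0}\ell^{-1-j}\rho_j$. The series converges uniformly, so $\gamma$ is holomorphic, and it is real for real $X$. Both $U_k-U$ and $T_k-\gamma\tau\ell^k$ are $O(2^{-k})$. This proves (8) on $\mathcal U$.

It remains to reach $\mathcal U$ from $X^0$. By (1) and (2), $X^0_a=\left[\begin{smallmatrix}g_a&b_a\\0&f_a\end{smallmatrix}\right]$ with $\|f_a\|_2<1$. The upper right block of $X^0_{\mathsf w}$ is
$$g_{\mathsf w}\sum_j g_{a_1\cdots a_j}^{-1}\,b_{a_j}\,f_{a_1\cdots a_{j-1}},$$
and the terms of the sum decay geometrically. Let $a_*$ be the common first letter in S2. Every $\sigma^{k+1}(a)$ begins with $\sigma^k(a_*)$, and these prefixes are nested. For $\mathsf w=\sigma^k(a)$, the sum therefore converges to a matrix $b$ independent of $a$. With $V=\left[\begin{smallmatrix}I&b\\0&I\end{smallmatrix}\right]$, we obtain $VF^k(X^0)V^{-1}\to X^*$.

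Consequently, there is $k_0$ such that $VF^{k_0}(X)V^{-1}\in\mathcal U$ for all $X$ near $X^0$. Applying the first part to this tuple and dividing its exponent by $\ell^{k_0}$ gives (8). Finally, $F^k(X^0)$ has a nonzero limit, so (8) forces the real number $\gamma(X^0)$ to vanish. ∎

To include the position of the formation, define
$$M_a:=\begin{bmatrix}1&r_a\\0&e^{-\gamma(X)\tau}X_a\end{bmatrix}.$$

**Lemma 3.** *For $(r,X)$ in a complex neighborhood of $(r^0,X^0)$, there is a matrix $S$, with $\|S^{\pm1}\|\le C$, such that $\|S^{-1}M_{\sigma^k(a)}S\|_2\le1+C2^{-k}$ for all $a$ and $k$.*

*Proof.* Conjugate by $\operatorname{diag}(1,U)$. By (8), the lower right blocks at level $k$ then form a tuple $A=X^*+O(2^{-k})$. A further conjugation by $\left[\begin{smallmatrix}1&y\\0&I\end{smallmatrix}\right]$ replaces each upper right row $r_a$ by $r_a-y(A_a-I)$. Passing to the next level and then conjugating in this way maps the rows to
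$$\sum_{j=1}^{\ell}r_{a_j}A_{a_1\cdots a_{j-1}}-y\big(F(A)_a-I\big),\qquad\text{where }\sigma(a)=a_1\cdots a_\ell.\tag{9}$$

Split $r_a=(r'_a,r''_a)$ according to the coordinates $(c,q)$, and choose $y=(\xi(r'),-r''_{a_*})$. Then (9) is linear in $r$. At $A=X^*$ it equals
$$\big(D_{\sigma(a)}r'-(\alpha_a-I)\xi(r'),\;0\big),$$
so its operator norm is at most $1/4$ by S3. By continuity, its norm is at most $1/2$ at all sufficiently high levels, uniformly on the neighborhood.

Iterating, we find that the rows at level $k$ and the successive vectors $y_k$ are $O(2^{-k})$. Conjugation with the single vector $y=\sum_ky_k$ therefore brings every block of level $k$ to $\operatorname{diag}(1,g_a,0)+O(2^{-k})$. ∎

*Proof of Theorem 2.* A prefix $\mathsf w$ of a schedule consists of complete blocks followed by a proper prefix of one block. The latter splits into fewer than $\ell$ blocks of each level. The sum of $2^{-k}$ over all these blocks, where $k$ is the level, is at most $1+2\ell$. Lemma 3 gives
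$$\|M_{\mathsf w}\|_2\le C^2e^{C(1+2\ell)}$$
on a complex neighborhood of $(r^0,X^0)$ that does not depend on $\mathsf w$.

Each $M_{\mathsf w}$ is holomorphic in $(r,X)$. By Cauchy's estimate, these functions have a common Lipschitz constant on a smaller ball. By Grönwall's inequality, a systematic error of size $\varepsilon$ changes $(r,X)$ by $O(\varepsilon)$. Hence $\gamma=O(\varepsilon)$, and $M_{\mathsf w}$ is within $O(\varepsilon)$ of the nominal transition matrix, uniformly in $\mathsf w$. The transition matrix over the final fraction of a letter is also bounded and changes by $O(\varepsilon)$.

The lower right block now gives (6). If $\gamma=0$, then $M_{\mathsf w}$ is the true transition matrix. Its first column is the nominal one, so (7) follows. Finally, if $p(0)=p^*$, then $\Pi p^{\rm nom}(t)=p^*c(t)$, with $c(t)$ in a compact set of invertible matrices. Thus (6) bounds the flatness for small $\varepsilon$. ∎

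By Theorem 1, no schedule is eventually periodic. By Remark 1, the factor $e^{-\gamma t}$ cannot be dropped from (6) in general. It can, however, be removed by calibrating a single number.

**Corollary 1.** *In the setting of Theorem 2, for every $s$ near $\mathbf 1$ there is a scalar $\lambda(s)=O(\|s-\mathbf 1\|)$ with the following property. If $G$ is replaced by $G+\lambda(s)I$ in (3), then (7) holds for every schedule, with $\varepsilon=O(\|s-\mathbf 1\|)$.*

*Proof.* The pair $(s,\lambda)$ defines a systematic error, and $\gamma$ is analytic in $(s,\lambda)$. For $s=\mathbf 1$, the centered solution from $p^*$ is $e^{\lambda t}\Pi p^{\rm nom}(t)$. Hence (6) gives $\gamma(\mathbf 1,\lambda)=\lambda$. The implicit function theorem now solves $\gamma(s,\lambda)=0$. ∎

## V. Maneuvering in the plane

### A. Spinning prevents flattening

**Proposition 2.** *Let $m=2$.*

1. *An eventually periodic command is robust if the transition matrix $g$ of $\dot c=G(t)c$ over a period has nonreal eigenvalues.*
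2. *For large $h$, a constant command is robust if and only if $G$ has nonreal eigenvalues.*

*Proof.* 1) Let $\Phi_s$ and $t_0$ be as in the proof of Theorem 1. By (1) and (2), the eigenvalues of $g$ exceed all other eigenvalues of $\Phi_{\mathbf 1}$ in modulus. For $s$ near $\mathbf 1$, the matrix $\Phi_s$ still has a simple, dominant, nonreal pair, of some modulus $\varrho$. The projection of $x(t_0)$ onto its spectral plane still has rank two. Hence $\varrho^{-k}\Phi_s^kx(t_0)$ approaches a compact set of rank-two matrices. The flow is invertible, so the flatness is bounded for all $t\geq0$.

2) Sufficiency follows from 1) with a short period. If $G$ has real eigenvalues and is not a multiple of $I$, then $e^{Gt}$ already has unbounded condition number.

If $G$ is a multiple of $I$, factor out $e^{Gt}$. Apply Lemma 1 with $E=\operatorname{diag}(1,-1)$, a small $\theta>0$, and $h$ so large that $\|H\|\le\theta/4$. Then
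$$\tfrac{d}{dt}(c_{11}^2-c_{21}^2)\ge\tfrac32\theta\,(c_{11}^2+c_{21}^2).$$
Thus $\|c\|_2^2\ge e^{3\theta t/2}$, while $\det c\le e^{\theta t/2}$. The condition number $\|c\|_2^2/\det c$ is at least $e^{\theta t}$. ∎

For large $h$, the only robust motions among the six cases of [1] are therefore those of case C1 with nonreal eigenvalues.

### B. Aperiodic switching fails

**Theorem 3.** *Let $m=2$ and $\tau>0$. Let $\mathcal D$ be finite, and suppose that no two of its elements have linear parts that differ by a multiple of $I$. There is $h_0$ such that, for $h\ge h_0$, every robust command with values in $\mathcal D$ that is constant on each slot $[k\tau,(k+1)\tau)$ is eventually periodic.*

We use three standard facts about bounded holomorphic functions on a half-disc. They follow from the case of the disc [18, Ch. II] by conformal mapping.

- Such a function has nontangential boundary values almost everywhere on the diameter.
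- Uniformly bounded pointwise convergence implies weak-\* convergence of these boundary values in $L^\infty$.
- A function whose boundary values vanish on a set of positive measure is zero.

*Proof.* We associate one holomorphic function with the past of the command and one with its future. Robustness will force them to agree asymptotically.

*Step 1: reduction to the unit disc.* Choose a real $J$ with $J^2=-I$ such that no difference of two linear parts in $\mathcal D$ lies in $\operatorname{span}\{I,J\}$. Only finitely many $J$ are excluded. In conjugate complex coordinates with $J=\operatorname{diag}(\iota,-\iota)$, the traceless part of $G$ is $\left[\begin{smallmatrix}\iota\omega&b\\\bar b&-\iota\omega\end{smallmatrix}\right]$ with $\omega$ real. The numbers $b$ of distinct commands differ by at least some $\delta>0$.

Apply Lemma 1 with $E=J$ and a radius $R$ to be fixed in Step 2. The ratio $z$ of the two coordinates of a vector solution satisfies
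$$\dot z=b+2\iota(\omega+\theta)z-\bar bz^2+\eta(t,\theta,z).\tag{10}$$
Here $\eta$ is quadratic in $z$, with coefficients that are holomorphic in $\theta$ and $O(1/h)$. Let $\mathcal M^\theta_{k,j}$ be the Möbius flow of (10) from time $j\tau$ to time $k\tau$. For real $\theta$, it is an automorphism of the unit disc $\mathbb D$.

Let $\Omega_\pm=\{|\theta|<R,\ \pm\operatorname{Im}\theta>0\}$. On $|z|=1$,
$$\operatorname{Re}(\dot z/z)=-2\operatorname{Im}\theta+\operatorname{Re}(\eta/z).$$
The last term vanishes for real $\theta$. By Cauchy's estimate, its modulus is at most $|\operatorname{Im}\theta|$ on $\Omega_\pm$ when $h$ is large. For each $\theta\in\Omega_+$, every slot therefore maps $\overline{\mathbb D}$ into a fixed smaller concentric disc. By the Schwarz–Pick lemma, the diameter of the image after $j$ slots tends to zero as $j\to\infty$, uniformly in the starting slot. The same holds for the backward flow when $\theta\in\Omega_-$.

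We can thus define holomorphic functions, bounded by one, by
$$\varphi_k(\theta)=\mathcal M^\theta_{k,0}(0)\ \text{ on }\Omega_+,\qquad \psi_k(\theta)=\lim_{j\to\infty}\mathcal M^\theta_{k,j}(0)\ \text{ on }\Omega_- .$$

*Step 2: $\psi_k$ determines the command in slot $k$.* At $\theta_0=-\iota R/2$, the numbers $\psi_k(\theta_0)$ are samples of a solution of (10) that stays in $\overline{\mathbb D}$. This solution satisfies
$$z(t)=-\int_t^\infty e^{-R(t'-t)}\big(b+2\iota\omega z-\bar bz^2+\eta\big)\,dt' .$$
When $|\eta|\le1$, this gives $|z|\le C_0/R$. Substituting this bound back gives
$$|R\psi_k(\theta_0)+b(k\tau)|\le C_1\big(R^{-1}+e^{-R\tau}\big)+\sup|\eta|,$$
where $C_0$ and $C_1$ depend only on $\mathcal D$ and $J$. Choose $R$, and then $h_0$, so that the right side is less than $\delta/3$. If slots $j$ and $k$ carry different commands, then
$$|\psi_j(\theta_0)-\psi_k(\theta_0)|\ge\delta/(3R).\tag{11}$$

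*Step 3: robustness links the past and the future.* For real $\theta$, let $d=|\mathcal M^\theta_{j,0}(0)|=|\mathcal M^\theta_{0,j}(0)|$. Up to constant factors, the flatness at time $j\tau$ is $(1+d)/(1-d)$. A robust command has bounded flatness for every small real $\theta$. Hence there are $d_0<1$ and a set $\Theta\subset(-R,R)$ of positive measure on which $|\mathcal M^\theta_{0,j}(0)|\le d_0$ for all $j$.

Taking the weak-\* limit gives $|\psi_0|\le d_0$ almost everywhere on $\Theta$. The identity $\psi_k=\mathcal M^\theta_{k,0}(\psi_0)$ also passes to the boundary values there.

For a fixed $z\in\mathbb D$, the difference $\mathcal M^\theta_{k,0}(z)-\varphi_k(\theta)$ tends to zero on $\Omega_+$, and hence weak-\* on $\Theta$. The weak-\* convergence persists when $z$ is a simple function of $\theta\in\Theta$. Approximate $\psi_0$ uniformly by simple functions with values in $|z|\le d_0$. All automorphisms of $\mathbb D$ have a common Lipschitz constant on that disc, so
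$$\psi_k-\varphi_k\to0\quad\text{weak-* in }L^\infty(\Theta).\tag{12}$$

*Step 4: a finite past determines the next command.* Suppose that, for every $\nu$, there are slots $j_\nu,k_\nu\ge\nu$ that carry different commands but are preceded by the same $\nu$ commands. By the last assertion of Lemma 1, the two versions of (10) over any fixed number of preceding slots differ by $o(1)$ as $\nu\to\infty$. By Step 1, the value of $z$ on entering these slots has arbitrarily little effect when their number is large. Therefore $\varphi_{j_\nu}-\varphi_{k_\nu}\to0$ pointwise on $\Omega_+$.

By (12), $\psi_{j_\nu}-\psi_{k_\nu}\to0$ weak-\* on $\Theta$. Montel's theorem gives a subsequence that converges on $\Omega_-$. Its limit has zero boundary values on $\Theta$, so it is zero. This contradicts (11).

Thus, for some $\nu$, every window of $\nu$ consecutive commands determines the next command. There are finitely many windows, so the command is eventually periodic. ∎

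## VI. Conclusions

The command of a leaderless affine formation can protect its shape from small unknown calibration errors without estimating them. In space, this requires an aperiodic command, and suitable sequences of 45° turns suffice. In the plane, within the switching class of Theorem 3, it requires an eventually periodic one.

Theorem 2 is an existence result. The substitution comes from a density argument, and we give no estimate of its length $\ell$ or of the tolerance $\varepsilon_0$. Finding short substitutions is the main step toward practical use. Our error model excludes noise and misaligned sensor frames. We have also not classified the nonconstant periodic planar commands whose transition matrix over a period is a multiple of the identity.

## Appendix: Proof of Proposition 1

Since $g_{(l,k)}=g_{(k,l)}^{-1}$, every word $\mathsf u$ has a companion $\bar{\mathsf u}$ with $g_{\bar{\mathsf u}}=g_{\mathsf u}^{-1}$. Hence the matrices $g_{\mathsf u}$ form a group $\Lambda$. A *loop* is a word with $g_{\mathsf u}=I$.

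The quarter turns $g_a^2$ generate the finite group $\Gamma$ of signed permutation matrices of determinant one. Since $m\ge3$, every $g_a$ is conjugate under $\Gamma$ to $g_{a_0}$, where $a_0=(1,2)$. Let $\mathcal B\subset\mathfrak g^{\mathcal A}$ be the space of tuples $((\alpha_a-I)\xi)_a$ with $\xi\in\mathfrak g$.

**Lemma 4.** *For $m\ge3$:*

1. *$\Lambda$ is dense in $SO(m)$.*
2. *$\sum_{g\in\Gamma}\alpha_g=0$.*
3. *$e\in\mathcal B$ if and only if $D_{\mathsf w}e=0$ for every loop $\mathsf w$.*

*Proof.* 1) For $m=3$, the trace of $g_{(1,2)}g_{(2,3)}$ is $\sqrt2+\frac12$. This is not an algebraic integer, so the rotation has infinite order. The closure of $\Lambda$ therefore has a nonzero Lie algebra. This algebra is invariant under $\Gamma$, which acts irreducibly on $\mathfrak{so}(3)\cong\mathbb R^3$, so the closure is $SO(3)$. For general $m$, apply this to each triple of axes. The closure then contains all rotations in coordinate planes, and these generate $SO(m)$.

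2) Let $\Gamma_0\subset\Gamma$ be the subgroup preserving the plane of the first two axes. It contains $g_{a_0}^2$ and all diagonal sign matrices of determinant one. Since $m\ge3$, a pair $(Y,y)$ fixed by $\Gamma_0$ has $y=0$ and $Y$ diagonal, with $Y_{11}=Y_{22}$. In particular,
$$\text{every element of }\mathfrak g\text{ fixed by }\Gamma_0\text{ is fixed by }g_{a_0}.\tag{13}$$
If the pair is fixed by all of $\Gamma$, then $Y$ is scalar and traceless, hence zero. The image of $\sum_{g\in\Gamma}\alpha_g$ consists of such pairs, so the sum vanishes.

3) For $e\in\mathcal B$, we have $D_{\mathsf w}e=(\alpha_{\mathsf w}-I)\xi$, which vanishes on loops. Conversely, suppose that $D_{\mathsf w}e=0$ on loops. If $g_{\mathsf u}=g_{\mathsf w}$, applying (5) to $\mathsf u\bar{\mathsf w}$ and $\mathsf w\bar{\mathsf w}$ gives $D_{\mathsf u}e=D_{\mathsf w}e$. Hence $\zeta(g_{\mathsf w}):=D_{\mathsf w}e$ is well defined on $\Lambda$, and
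$$\zeta(g'g)=\zeta(g)+\alpha_g\zeta(g').$$
Averaging over $g'$ shows that, on any finite subgroup, $\zeta(g)=(\alpha_g-I)\xi$ for some $\xi$. After subtracting an element of $\mathcal B$ from $e$, we may thus assume that $\zeta=0$ on $\Gamma$.

The group $\Gamma_0$ normalizes the cyclic group generated by $g_{a_0}$, so together they generate a finite group. On this group $\zeta(g)=(\alpha_g-I)\xi$, and $\xi$ is fixed by $\Gamma_0$. By (13), $\zeta(g_{a_0})=0$. Since $\Gamma$ and $g_{a_0}$ generate $\Lambda$, we conclude that $\zeta=0$. ∎

Let $\mathcal V$ be the real span of the maps $D_{\mathsf w}$ over all loops $\mathsf w$. By (5), $D_{\mathsf{wu}}=D_{\mathsf w}+D_{\mathsf u}$ whenever $\mathsf w$ is a loop.

*Step 1: the differences $D_{\mathsf w}-D_{\mathsf w'}$ of anagram loops are dense in $\mathcal V$.* These differences form an additive group. Let $\mathcal H$ be its closure. For a loop $\mathsf w$ and any word $\mathsf u$, (5) gives
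$$D_{\mathsf{uw}\bar{\mathsf u}}-D_{\mathsf{wu}\bar{\mathsf u}}=(\alpha_{\mathsf u}-I)D_{\mathsf w}.\tag{14}$$
By Lemma 4.1, $\mathcal H$ contains the connected set $\{(\alpha_g-I)D_{\mathsf w}:g\in SO(m)\}$, which contains zero. The identity component of a closed subgroup of a finite-dimensional vector space is a linear subspace. Summing over $\Gamma$ and using Lemma 4.2, we see that this subspace contains $-|\Gamma|D_{\mathsf w}$. Thus $\mathcal H=\mathcal V$. Equation (14) also shows that $\alpha_g\mathcal V\subset\mathcal V$ for $g\in\Lambda$.

*Step 2: for every loop $\mathsf w$, there is a nonempty loop $\mathsf w^-$ with $D_{\mathsf w^-}=-D_{\mathsf w}$.* This is a variant of the group averaging in [7], [11]. Extend $\mathsf w$ to a longer loop $\mathsf z$ whose prefixes realize every element of $\Gamma$. For each $g\in\Gamma$, write $\mathsf z=\mathsf{uu}'$ with $g_{\mathsf u}=g^{-1}$, taking $\mathsf u$ empty for $g=I$. By (5), the cyclic shift $\mathsf u'\mathsf u$ is a loop with $D_{\mathsf u'\mathsf u}=\alpha_gD_{\mathsf z}$. Concatenate these shifts, starting with $\mathsf z$. The result has the form $\mathsf w\mathsf w^-$, and its map $D$ is zero by Lemma 4.2.

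*Step 3: if $P$ is the orthogonal projection onto $\mathcal B^\perp$, then $D_{\mathsf u}P\in\mathcal V$ for every word $\mathsf u$.* Choose finitely many loops $\mathsf z_i$ whose maps span $\mathcal V$, and put $\mathcal Q=\sum_iD_{\mathsf z_i}^\top D_{\mathsf z_i}$. By Lemma 4.3, the kernel of $\mathcal Q$ is $\mathcal B$. Hence $P$ is a polynomial in $\mathcal Q$ without constant term.

Since $\alpha_g^\top=\alpha_{g^{-1}}$, each product $D_{\mathsf u}D_{\mathsf z_i}^\top$ is a sum of maps $\alpha_g$ with $g\in\Lambda$. Therefore $D_{\mathsf u}\mathcal Q\in\mathcal V$ for every word $\mathsf u$. In particular $\mathcal V\mathcal Q\subset\mathcal V$, and the claim follows.

*Step 4: assembly.* For each letter $a$, choose a word $\mathsf u_a$ such that $\mathsf u_aa_0\bar{\mathsf u}_a$ realizes $g_a$, and put
$$\mathsf b_a=\mathsf u_aa_0\bar{\mathsf u}_a\Big(\prod_{a'\ne a}\mathsf u_{a'}\bar{\mathsf u}_{a'}\Big)a_0\bar a_0 .$$
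These words are anagrams with a common last letter, and $g_{\mathsf b_a}=g_a$.

By Steps 1 and 3, there are anagram loops $\mathsf w_a,\mathsf w'_a$ such that $D_{\mathsf w_a}-D_{\mathsf w'_a}$ is within $1/(4|\mathcal A|)$ of $-D_{\mathsf b_a}P$ in operator norm. Let $\mathsf w'$ be the concatenation of all the $\mathsf w'_a$. Let $\mathsf w^{(a)}$ be the same concatenation with $\mathsf w'_a$ replaced by $\mathsf w_a$. Define
$$\sigma(a):=(\mathsf w')^-\,\mathsf w^{(a)}\,\mathsf b_a .$$
Properties S1 and S2 hold by construction. Moreover,
$$D_{\sigma(a)}=D_{\mathsf w_a}-D_{\mathsf w'_a}+D_{\mathsf b_a}$$
is within $1/(4|\mathcal A|)$ of $D_{\mathsf b_a}(I-P)$. Since $(I-P)e\in\mathcal B$, we can write $(I-P)e=((\alpha_a-I)\xi(e))_a$ with $\xi$ linear. Then $D_{\mathsf b_a}(I-P)e=(\alpha_a-I)\xi(e)$, which gives S3. ∎
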